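# A Gateaux Differentiability Space which is not a Gateaux-Preiss Space

Claude

*Autonomous unpublished manuscript*

This note shows that the differentiability of convex functions on a Banach space need not pass to Lipschitzian functions. If $K$ is a separable compact linearly ordered space, then every continuous convex function on $C(K)$ is Gateaux differentiable on a dense set. Yet when $K$ is the double arrow space, some Lipschitzian function on $C(K)$ is nowhere Gateaux subdifferentiable, so that all its bornological limit derivatives are empty.

*Keywords:* bornological limit derivative, Clarke subgradient, double arrow space, Gateaux differentiability space, Preiss space, weak Asplund space.

*2020 Mathematics Subject Classification:* Primary: 46G05, 49J50. Secondary: 46B26, 46E15, 49J52.

## 1. Introduction

This note asks whether a Banach space on which convex functions have limit derivatives must supply them for Lipschitzian functions as well. Borwein and Fitzpatrick [2] introduced $\beta$-Preiss spaces as the spaces in which $\beta$-derivatives generate the Clarke subgradient of every locally Lipschitzian function. To pass from topological to sequential limits, they used the fact that each such space is a Gateaux differentiability space. We show that the converse fails even for the Gateaux bornology, which is the least demanding one. The counterexample is classical: it is $C(\mathbb S)$, where $\mathbb S$ is the double arrow space.

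Section 2 proves that $C(K)$ is a Gateaux differentiability space for a class of compact spaces containing all the separable linearly ordered ones. The closest result we know is that of Moors and Somasundaram [9], who obtained this conclusion for a specially constructed quotient of $\mathbb S$. Section 3 shows that both requirements in the definition of a Preiss space fail in $C(\mathbb S)$. No axioms beyond ZFC are used.

## 2. Positive results

We first prove a lemma about subdifferentials in an arbitrary Banach space and then apply it to spaces of continuous functions. All Banach spaces are real and all compact spaces are Hausdorff. We identify $C(K)^*$ with the Radon measures on $K$ and regard bounded Borel functions on $K$ as elements of $C(K)^{**}$. We write $\partial f(x)$ for the Clarke subgradient, which is the usual subdifferential when $f$ is convex, and put $\partial f(U):=\bigcup_{x\in U}\partial f(x)$.

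**Definition 2.1.** [2] Let $f$ be locally Lipschitzian on a Banach space $E$ and let $\beta$ be a bornology on $E$. A *$\beta$-derivative* $\nabla_\beta f(x)$ is a Gateaux derivative for which the difference quotients converge uniformly on each member of $\beta$. The sequential and topological *limit derivatives* are

$$D^\beta_\sigma f(x):=\{\text{weak}^*\lim\nabla_\beta f(x_n):x_n\to x\},\qquad D^\beta_t f(x):=\bigcap_{n=1}^\infty \text{weak}^*\,\mathrm{cl}\,\{\nabla_\beta f(y):\|y-x\|<1/n\}.$$

The sets $\partial^\beta_\sigma f(x)$ and $\partial^\beta_t f(x)$ are formed in the same way from $\beta$-subderivatives. All we need about a $\beta$-subderivative $x^*$ at $x$ is that it is a *Gateaux subderivative*:

$$\liminf_{r\to0+}\frac{f(x+rh)-f(x)}{r}\ge x^*(h)\qquad\text{for all }h\in E.$$

The space $E$ is *$\beta$-Preiss* when each locally Lipschitzian $f$ has a $\beta$-derivative on a dense set and satisfies $\partial f(x)=\overline{conv}^*D^\beta_tf(x)$ for all $x$. It is a *Gateaux differentiability space (GDS)* when the points of Gateaux differentiability of each continuous convex function are dense. It is *weak Asplund* when those points always form a residual set.

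By Preiss's theorem [11], Asplund spaces and spaces with a Gateaux smooth norm are Gateaux-Preiss. Borwein, Fabian and Vanderwerff [1] showed that convex and Lipschitzian functions can behave differently when two bornologies are compared at a given point. Our question concerns instead the existence of points of differentiability.

We shall use the Brøndsted–Rockafellar theorem in the following form.

**Proposition 2.2.** ([3]; see also [10].) *Let $f$ be continuous and convex on a Banach space $E$, and let $\varepsilon,\theta>0$. Suppose that $y_0\in E$ and $\nu\in E^*$ satisfy $f(z)\ge f(y_0)+\nu(z-y_0)-\varepsilon$ for all $z$. Then there are $y\in E$ and $\nu'\in\partial f(y)$ with $\|y-y_0\|\le\varepsilon/\theta$ and $\|\nu'-\nu\|\le\theta$.*

It is well known that $\partial f(U)$ can be made small in a given direction by shrinking $U$. Our main tool says that this can be done without losing contact with a prescribed half-space, even one that is not weak* open.

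**Lemma 2.3.** *Let $f$ be a continuous convex function on a Banach space $E$, Lipschitzian on an open set $U$. Suppose that $\xi\in E^{**}$ and $\sup\xi(\partial f(U))>c$. Then for each $h\in E$ and $\delta>0$ there is an open ball $V$ of diameter less than $\delta$, with $\overline V\subseteq U$, such that*

$$\sup\xi(\partial f(V))>c\qquad\text{and}\qquad|\nu_1(h)-\nu_2(h)|<\delta\quad\text{for all }\nu_1,\nu_2\in\partial f(V).$$

**Proof.** Let $L$ be a Lipschitz constant for $f$ on $U$. Choose $x\in U$ such that $F:=\partial f(x)$ satisfies $\sup\xi(F)=c+3\gamma$ with $\gamma>0$. Put $\sigma(\eta):=\sup\eta(F)$ for $\eta\in E^{**}$. On $E$, the function $\sigma$ is the directional derivative $f'(x;\cdot)$.

The convex function $\lambda\mapsto\sigma(\xi+\lambda h)$ is differentiable at some $\lambda$ with $|\lambda|L\|h\|<\gamma/2$. Put $\eta:=\xi+\lambda h$ and choose $\tau>0$ with

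$$\sigma(\eta+\tau h)+\sigma(\eta-\tau h)<2\sigma(\eta)+\tau\delta/2 .$$

Next choose $\theta>0$ with $\theta\|\xi\|<\gamma$, and then $\varepsilon\in(0,\gamma)$ with $2\varepsilon+4L\varepsilon/\theta<\tau\delta/2$. Fix $\nu\in F$ with $\eta(\nu)>\sigma(\eta)-\varepsilon$. Then

$$\xi(\nu)>\sigma(\xi)-\gamma-\varepsilon>c+\gamma .$$

We claim that some $b\in E$ satisfies

$$\sigma(b)<\nu(b)+\varepsilon,\qquad \sigma(b+\tau h)+\sigma(b-\tau h)<2\nu(b)+\tau\delta/2+2\varepsilon. \tag{1}$$

Let $Q\subseteq E^*\times\mathbb R$ be the convex hull of the two weak* compact convex sets

$$\{(\nu_0-\nu,\,-\varepsilon):\nu_0\in F\},\qquad \{(\nu_1+\nu_2-2\nu,\ \tau(\nu_1-\nu_2)(h)-\tau\delta/2-2\varepsilon):\nu_1,\nu_2\in F\}.$$

Then $Q$ is weak* compact. Our choices give $\eta(x^*)+a<0$ for all $(x^*,a)\in Q$, so $Q$ misses $\{0\}\times[0,\infty)$. Weak* separation yields $b\in E$ and $r\ge0$ with $\max_{(x^*,a)\in Q}(x^*(b)+ra)<0$. Since $Q$ is bounded, we may increase $r$ slightly and then rescale to get $r=1$. This is (1).

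For $s>0$ put $y_0:=x+sb$ and

$$\Delta(y):=f(y+s\tau h)+f(y-s\tau h)-2f(y).$$

By (1) and the inequality $f(y_0)\ge f(x)+s\nu(b)$, all sufficiently small $s$ satisfy

$$f(y_0)<f(x)+s\nu(b)+s\varepsilon,\qquad \Delta(y_0)<s(\tau\delta/2+2\varepsilon).$$

Since $\nu\in\partial f(x)$, the first inequality lets us apply Proposition 2.2 with $s\varepsilon$ in place of $\varepsilon$. We get $y$ and $\nu'\in\partial f(y)$ with $\|y-y_0\|\le s\varepsilon/\theta$ and $\|\nu'-\nu\|\le\theta$. In particular $\xi(\nu')>c$.

For small $s$ all the points involved lie in $U$, so

$$\Delta(y)\le\Delta(y_0)+4Ls\varepsilon/\theta<s\tau\delta .$$

Hence the values at $h$ of the members of $\partial f(y)$ form a compact interval of length less than $\delta$. As $\partial f$ is norm-to-weak* upper semicontinuous, any small enough ball about $y$ will serve as $V$. $\square$

**Definition 2.4.** We call a compact space $K$ *thinly fibred* if there is a continuous map $q$ of $K$ onto a compact metric space $M$ such that

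(i) every fibre $q^{-1}(p)$ is metrizable, and

(ii) every $x\in C(K)$ is constant on all but countably many fibres.

For such a space and $\nu\in C(K)^*$ we put

$$\varrho(\nu):=\|\nu\|+\sum_{p\in M}|\nu|(q^{-1}(p)),$$

so that $\varrho(\nu)\le2\|\nu\|$. If $P\subseteq O\subseteq M$ with $P$ finite and $O$ open, we put

$$R_{P,O}(\nu):=|\nu|(q^{-1}(O\setminus P))+\sum_{p\notin P}|\nu|(q^{-1}(p)).$$

The next lemma provides half-spaces which force $R_{P,O}$ to be small.

**Lemma 2.5.** *Let $K$ be thinly fibred, let $\nu_0\in C(K)^*$ and $\delta>0$, and let $P_0\subseteq M$ be finite. Then there are a finite set $P\supseteq P_0$, an open set $O\supseteq P$ and $g,h\in C(K)$ such that $\zeta:=g+2h\mathbf 1_{q^{-1}(P)}$ satisfies*

$$\zeta(\nu_0)>\varrho(\nu_0)-\delta\qquad\text{and}\qquad \zeta(\nu)\le\varrho(\nu)-R_{P,O}(\nu)\quad\text{for all }\nu\in C(K)^*.$$

**Proof.** Choose a finite $P\supseteq P_0$ with $\sum_{p\notin P}|\nu_0|(q^{-1}(p))<\delta/4$, and put $Z:=q^{-1}(P)$. By regularity there are $g,h$ in the unit ball of $C(K)$, with the support of $g$ disjoint from $Z$, such that

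$$\int g\,d\nu_0>|\nu_0|(K\setminus Z)-\delta/4,\qquad \int_Z h\,d\nu_0>|\nu_0|(Z)-\delta/4 .$$

These give the first inequality. With $O:=M\setminus q(\operatorname{supp}g)$, every $\nu$ satisfies

$$\zeta(\nu)\le|\nu|(K\setminus q^{-1}(O))+2|\nu|(Z)=\varrho(\nu)-R_{P,O}(\nu).\qquad\square$$

**Theorem 2.6.** *If $K$ is a thinly fibred compact space, then $C(K)$ is a Gateaux differentiability space.*

**Proof.** Let $f$ be continuous and convex on $C(K)$, and let $U_0$ be an open ball on which $f$ has Lipschitz constant $L$. It suffices to find $x\in U_0$ such that $\partial f(x)$ is a singleton.

Fix a countable dense set $\mathcal C\subseteq C(M)$. By (i) and Tietze's theorem, for each $p\in M$ there is a countable set $\mathcal G_p\subseteq C(K)$ whose restrictions are dense in $C(q^{-1}(p))$.

*The construction.* Start with $\xi_0:=0$, $c_0:=-1$ and $P_0:=\emptyset$. For $n\ge1$ we shall choose open balls $U_n$, numbers $c_n$, finite sets $P_n\supseteq P_{n-1}$, open sets $O_n\supseteq P_n$, and functions

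$$\xi_n=g_n+\sum_{p\in P_n}g_{n,p}\mathbf 1_{q^{-1}(p)},\qquad g_n,\ g_{n,p}\in C(K). \tag{2}$$

Once $\xi_n$ and $P_n$ are known, we let $(h_{n,j})_{j\ge1}$ list $g_n$ together with all the functions

$$\varphi\circ q\quad\text{and}\quad h\cdot(\varphi\circ q)\qquad(\varphi\in\mathcal C,\ p\in P_n,\ h\in\mathcal G_p).$$

Writing $\Sigma_n:=\{\nu\in\partial f(U_n):\xi_n(\nu)\ge c_n\}$, we require that

(a) $\overline{U_n}\subseteq U_{n-1}$ and $\operatorname{diam}U_n<1/n$;

(b) $\sup\xi_n(\partial f(U_n))>c_n$;

(c) $\Sigma_n\subseteq\Sigma_{n-1}$, and $R_{P_n,O_n}(\nu)\le1/n$ for all $\nu\in\Sigma_n$;

(d) $|(\nu-\nu')(h_{i,j})|<1/n$ for all $\nu,\nu'\in\partial f(U_n)$ and $i,j\le n$.

Condition (b) holds for $n=0$. Suppose stage $n-1$ is complete, and put $G:=\partial f(U_{n-1})$. Choose $\varepsilon>0$ with $\varepsilon(2L+1)<\sup\xi_{n-1}(G)-c_{n-1}$, and set

$$m:=\sup_{\nu\in G}\big(\xi_{n-1}(\nu)+\varepsilon\varrho(\nu)\big),\qquad c_n:=m-\varepsilon/n .$$

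Take $\nu_0\in G$ with $\xi_{n-1}(\nu_0)+\varepsilon\varrho(\nu_0)>c_n$. Lemma 2.5, applied to $\nu_0$ and $P_{n-1}$ with a small enough $\delta$, gives $P_n$, $O_n$ and $\zeta$ such that $\xi_n:=\xi_{n-1}+\varepsilon\zeta$ satisfies $\xi_n(\nu_0)>c_n$. This function has the form (2).

If $\nu\in G$ and $\xi_n(\nu)\ge c_n$, then

$$\varepsilon R_{P_n,O_n}(\nu)\le\varepsilon\varrho(\nu)-\varepsilon\zeta(\nu)\le m-\xi_n(\nu)\le\varepsilon/n$$

and

$$\xi_{n-1}(\nu)\ge c_n-2L\varepsilon\ge\sup\xi_{n-1}(G)-\varepsilon(2L+1)>c_{n-1}.$$

Thus (c) holds for any $U_n\subseteq U_{n-1}$. Now apply Lemma 2.3 successively to the directions $h_{i,j}$ with $i,j\le n$, always with $\xi_n$, $c_n$ and $\delta=1/n$. The last ball $U_n$ satisfies (a), (b) and (d). This completes the construction.

*A subgradient in every $\Sigma_n$.* Let $x$ be the common point of the balls $U_n$, and put $P:=\bigcup_nP_n$. Choose $\nu_k\in\Sigma_k$ for each $k$, and let $\mu$ be the weak* limit of $(\nu_k)$ along a free ultrafilter $\mathcal U$. Then $\mu\in\partial f(x)$. The variation of a measure on an open set is weak* lower semicontinuous. So by (c), the inequality

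$$|\nu|(q^{-1}(O_n\setminus P_n))\le1/n \tag{3}$$

holds both for $\nu=\nu_k$ with $k\ge n$ and for $\nu=\mu$.

Let $p\in P$ and $h\in C(K)$. For any $n$ with $p\in P_n$, take a continuous $\varphi:M\to[0,1]$ which equals $1$ at $p$ and vanishes on $P_n\setminus\{p\}$ and outside $O_n$. Every $\nu$ satisfying (3) has

$$\Big|\int h\cdot(\varphi\circ q)\,d\nu-\int_{q^{-1}(p)}h\,d\nu\Big|\le\frac{\|h\|}n .$$

Since $h\cdot(\varphi\circ q)$ is continuous and $n$ can be arbitrarily large, it follows that

$$\lim_{k\to\mathcal U}\int_{q^{-1}(p)}h\,d\nu_k=\int_{q^{-1}(p)}h\,d\mu .$$

By (2) and (c), therefore, $\xi_n(\mu)=\lim_{k\to\mathcal U}\xi_n(\nu_k)\ge c_n$. Hence $\mu\in\Sigma_n$ for all $n$.

*Uniqueness.* Let $\nu\in\partial f(x)$ and put $\lambda:=\nu-\mu$. By (d), $\lambda$ annihilates every $h_{i,j}$. In particular its image measure $q(\lambda)$ is zero.

For $p\in P$ and $h\in\mathcal G_p$, the measure $\lambda$ annihilates $h\cdot(\varphi\circ q)$ for all $\varphi\in C(M)$. Letting $\varphi$ decrease to $\mathbf 1_{\{p\}}$ along a sequence gives $\int_{q^{-1}(p)}h\,d\lambda=0$. So $\lambda$ restricts to zero on every fibre over $P$.

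As $\lambda(g_n)=0$ as well, (2) gives $\xi_n(\nu)=\xi_n(\mu)$. Thus $\nu$ too belongs to every $\Sigma_n$. By (c), both $|\nu|$ and $|\mu|$ vanish on each fibre over $M\setminus P$. We conclude that $|\lambda|$ vanishes on each fibre of $q$.

Finally let $z\in C(K)$. The function $\bar z(p):=\max z(q^{-1}(p))$ is upper semicontinuous, and by (ii) we have $z=\bar z\circ q$ outside countably many fibres. Therefore

$$\int z\,d\lambda=\int\bar z\,dq(\lambda)=0 .$$

So $\lambda=0$ and $\partial f(x)=\{\mu\}$. $\square$

**Corollary 2.7.** *Let $K$ be a separable compact linearly ordered space. Then $C(K)$ is a GDS, and every continuous convex function $f$ on $C(K)$ satisfies $\partial f(x)=\overline{conv}^*D^G_\sigma f(x)$ for all $x$.*

**Proof.** Let $T$ be a countable dense subset of $K$. For each pair $a<b$ in $T$ there is a continuous nondecreasing map $K\to[0,1]$ sending $a$ to $0$ and $b$ to $1$. Adding these maps with summable positive weights gives a continuous nondecreasing $q:K\to\mathbb R$ which is injective on $T$. Each fibre of $q$ is an interval whose interior has at most one point, so each fibre is finite.

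Let $x\in C(K)$ and $\varepsilon>0$. Suppose $x$ had oscillation at least $\varepsilon$ on infinitely many fibres. A strictly monotone sequence of these fibres would converge to a single point, and $x$ would be discontinuous there. Hence (ii) holds and Theorem 2.6 applies.

The dual ball of a GDS is weak* sequentially compact [8]. The formula for $\partial f(x)$ now follows from Remark 2.8 and Corollary 2.7 of [2]. $\square$

For $A\subseteq(0,1)$ let

$$K_A:=([0,1]\times\{0\})\cup(A\times\{1\})$$

with the lexicographic order and its order topology. We write $p^-$ and $p^+$ for the least and greatest points with first coordinate $p$, and we put $q(p^\pm):=p$. These are the separable compact spaces studied by Kalenda [7]. The *double arrow space* is $\mathbb S:=K_{(0,1)}$.

**Remark 2.8.** Larman and Phelps [8] asked whether every GDS is weak Asplund. Moors and Somasundaram [9] answered this by constructing a particular set $A$ for which $C(K_A)$ is a counterexample. Corollary 2.7 shows that $C(K_A)$ is a GDS for every $A$. For $\mathbb S$ itself, dense differentiability of the supremum norm goes back to Čoban and Kenderov [4]; see also [6].

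The proof of Theorem 2.6 needs no condition on $A$ because it does not try to keep the atoms of the subgradients away from the split points. The functionals $\xi_n$ hold those atoms in place instead. Only countably many fibres then matter, and each of them is known at a finite stage.

**Remark 2.9.** Theorem 2.6 also covers nonseparable spaces such as the lexicographic square. Condition (i) cannot be omitted: a constant map on $\beta\mathbb N$ satisfies (ii), and $\ell_\infty$ is not a GDS ([2], Example 3.1). We do not know whether (ii) can be omitted.

## 3. Limiting examples

The nowhere Gateaux subdifferentiable function in [2] is concave. By Corollary 2.7, no such function exists on $C(\mathbb S)$. We shall instead compose a convex function with a Lipschitzian perturbation of the identity.

For $x\in C(\mathbb S)$ put

$$J_px:=\tfrac12|x(p^+)-x(p^-)|\quad(0<p<1),\qquad J_0x:=J_1x:=1 .$$

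Each $J_p$ has Lipschitz constant $1$. As in the proof of Corollary 2.7, the set $\{p:J_px\ge\varepsilon\}$ is finite for every $x$ and $\varepsilon>0$.

For $0<p<1$ let $j_p\in C(\mathbb S)$ equal $-1$ up to $p^-$ and $1$ from $p^+$ onwards. Adding $rj_p$ to $x$ leaves $J_{p'}x$ unchanged for $p'\ne p$. If $J_px=0$, then $J_p(x+rj_p)=|r|$.

Since $\mathbb S$ is the disjoint union of two clopen copies of itself, $C(\mathbb S)$ is isometric to $E:=C(\mathbb S)\times C(\mathbb S)$ with the maximum norm. We work in $E$.

**Example 3.1.** A Lipschitzian function on the Gateaux differentiability space $C(\mathbb S)$ which is nowhere Gateaux subdifferentiable.

We construct a Lipschitzian $f:E\to\mathbb R$ such that for each $w\in E$ there are $h\in E$ and $c>0$ with

$$f(w+rh)\ge f(w)+c|r|\qquad\text{for all sufficiently small }|r|. \tag{4}$$

A Gateaux subderivative $x^*$ of $-f$ at $w$ would satisfy both $x^*(h)\le-c$ and $x^*(-h)\le-c$. So $-f$ will be the required function.

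The set $\Psi$ of nonnegative continuous functions on $[0,1]$ has the cardinality of the continuum. Hence there is a map $s\mapsto(k_s,\psi_s)$ from $(0,1)$ to $\mathbb N\times\Psi$, where $\mathbb N=\{1,2,\dots\}$, which takes every value uncountably often. For $(x,z)\in E$ and $s\in(0,1)$ define members of $C[0,1]$ by

$$a_s(z):=\max\big\{0,\ \min\{\psi_s,\ J_sz-\psi_s,\ 1/k_s\}\big\},$$

$$b_s(x,z):=\max\Big\{0,\ a_s(z)-\sup_{p\in[0,1]}\min\{a_s(z)(p),\,J_px\}\Big\}.$$

As maps into $C[0,1]$, $a_s$ and $b_s$ have Lipschitz constants $1$ and $2$ respectively. Also $0\le b_s(x,z)\le a_s(z)\le J_sz$. It follows that

$$\Phi_k(x,z):=\sup\{b_s(x,z):k_s=k\}$$

is a uniform limit of finite maxima, and so belongs to $C[0,1]$. Each $\Phi_k$ has Lipschitz constant $2$ and is bounded by $1$. Thus $\Phi:=\sum_{k\ge1}2^{-k-2}\Phi_k$ maps $E$ into $C[0,1]$ with Lipschitz constant $1/2$. Define

$$f(x,z):=\max_{\mathbb S}\,\big(x+\Phi(x,z)\circ q\big).$$

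This function has Lipschitz constant $3/2$.

To verify (4), fix $w=(x,z)$. Let $y:=x+\Phi(w)\circ q$ attain its maximum at $d\in\mathbb S$, and put $t:=q(d)$.

*Case 1: $J_tx=0$.* Then $0<t<1$ and $y(t^-)=y(t^+)=f(w)$, so $\max(y+rj_t)\ge f(w)+|r|$. Take $h:=(j_t,0)$. Since $\|\Phi(w+rh)-\Phi(w)\|\le|r|/2$, (4) holds with $c=1/2$.

*Case 2: $J_tx>0$.* Choose $k$ with $1/k\le J_tx$. If $k_s=k$, then $a_s(z)(t)\le J_tx$. Taking $p=t$ in the supremum that defines $b_s$ shows that $b_s(w)(t)=0$. Hence $\Phi_k(w)(t)=0$.

We treat the case $t<1$ and $d=t^+$. The remaining case, $t>0$ and $d=t^-$, is the same with left and right exchanged. For $p\in[0,1]\setminus\{t\}$ put

$$e(p):=J_px+\Phi_k(w)(p)+\begin{cases}|y(p^+)-y(d)|,&p>t,\\ 0,&p<t.\end{cases}$$

Then $e$ is bounded and $e(p)\to0$ as $p\to t$. Take a continuous strictly increasing function $\omega$ with $\omega(0)=0$ and $e(p)\le\omega(|p-t|)$, and put $\psi(p):=\sqrt{\omega(|p-t|)}$. Then $\psi\in\Psi$ vanishes exactly at $t$, and $e(p)\le\psi(p)^2$ for $p\neq t$.

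Only countably many $s$ have $J_sz\ne0$. So there is $s$ with $(k_s,\psi_s)=(k,\psi)$ and $J_sz=0$. Take $h:=(0,j_s)$.

Passing from $w$ to $w+rh$ changes no $b_{s'}$ with $s'\ne s$, and hence changes no $\Phi_l$ with $l\neq k$. For $0<|r|\le1/k$ we have

$$a_s(z+rj_s)=\max\{0,\min\{\psi,|r|-\psi\}\}.$$

This function is positive only where $0<\psi(p)<|r|$, and at such points $J_px\le r^2$. Therefore

$$b_s(w+rh)\ge a_s(z+rj_s)-r^2 .$$

For small $|r|>0$ there is $p_r>t$ with $\psi(p_r)=|r|/2$. At this point

$$\Phi_k(w+rh)(p_r)\ge|r|/2-r^2,\qquad \Phi_k(w)(p_r)\le r^2,\qquad y(p_r^+)\ge f(w)-r^2 .$$

Evaluating at $p_r^+$ gives

$$f(w+rh)\ge f(w)-r^2+2^{-k-2}\big(|r|/2-2r^2\big).$$

So (4) holds with $c=2^{-k-4}$. $\square$

For every bornology $\beta$, the four sets $D^\beta_\sigma$, $D^\beta_t$, $\partial^\beta_\sigma$ and $\partial^\beta_t$ of $-f$ are therefore empty at every point. In particular, *$C(\mathbb S)$ is a GDS which is not $\beta$-Preiss for any $\beta$.* Moreover $E\times E$ is again isometric to $C(\mathbb S)$, and neither $(v,w)\mapsto f(v)-f(w)$ nor its negative has a Gateaux subderivative anywhere.

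The formula for the Clarke subgradient can fail even for a function with many derivatives.

**Example 3.2.** A densely Fréchet differentiable Lipschitzian function $g$ on $C(\mathbb S)$ with $D^\beta_\sigma g(w)=D^\beta_tg(w)=\{0\}$ for all $w$ and all $\beta$, although $\partial g(w)\ne\{0\}$ for some $w$.

Let $Z\subseteq\mathbb R$ be compact, nowhere dense and of positive measure, and put $\theta(v):=\int_{-\infty}^v\mathbf 1_Z$. Let $g:=\theta\circ f$, with $f$ as in Example 3.1.

For $u:=(\mathbf 1,0)$ we have $f(w+ru)=f(w)+r$. So the open set $f^{-1}(\mathbb R\setminus Z)$, on which $g$ is locally constant, is dense.

Suppose $g$ is Gateaux differentiable at $w$. The direction $u$ shows that $\theta'(f(w))$ exists. Since $\theta$ is nondecreasing, (4) gives $g(w+rh)\ge\theta(f(w)+c|r|)$ for small $|r|$, which forces $\theta'(f(w))=0$. As $f$ is Lipschitzian, $g$ then has Fréchet derivative $0$ at $w$. This identifies the limit derivatives.

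On the other hand $f$ is surjective, so $\theta'(f(w))=1$ for some $w$. There the Clarke directional derivative of $g$ along $u$ is at least $1$, and hence $\partial g(w)\ne\{0\}$. $\square$

It is known that $C(\mathbb S)$ is not weak Asplund and has no equivalent Gateaux smooth norm (see [4], [5], [6]). We include the short category argument, because together with Corollary 2.7 it gives the following. A single convex function with a dense first category set of points of differentiability was first found by Talagrand [12].

**Example 3.3.** A GDS whose norm is Gateaux differentiable only on a set of the first category.

If the norm of $C(\mathbb S)$ is Gateaux differentiable at $x$, then $|x|$ attains its maximum at only one point. So $x$ belongs to one of the sets

$$F_n:=\{x:\ \|x\|=|x(d)|\text{ for some }d\text{ with }J_{q(d)}x\ge1/n\}.$$

Given $x_0$, let $P$ be the finite set $\{p:J_px_0\ge1/(2n)\}$. Within distance $1/(2n)$ of $x_0$, the set $F_n$ is contained in $\{x:\|x\|=\max_{q^{-1}(P)}|x|\}$. This closed set has empty interior, because $\mathbb S$ has no isolated points. Hence each $F_n$ is nowhere dense. $\square$

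These examples determine which spaces $C(K_A)$ are Gateaux-Preiss when $A$ is analytic, and in particular when $A$ is Borel.

**Corollary 3.4.** *Let $A\subseteq(0,1)$ be analytic. Then $C(K_A)$ is a GDS, and the following are equivalent:*

(a) *$A$ is countable.*

(b) *$C(K_A)$ is weak Asplund.*

(c) *$C(K_A)$ is a Gateaux-Preiss space.*

(d) *Every Lipschitzian function on $C(K_A)$ has a Gateaux subderivative at some point.*

**Proof.** The first assertion is Corollary 2.7. If $A$ is countable, then $C(K_A)$ is separable. So (b) follows from Mazur's theorem [10], and (c) follows from [11] because separable spaces have Gateaux smooth renormings. Clearly (c) implies (d).

If $A$ is uncountable, it contains a Cantor set $Z$. The non-isolated points of $q^{-1}(Z)$ form a closed subset of $K_A$. A nondecreasing map of $Z$ onto $[0,1]$ which identifies just the two ends of each gap shows that this subset is order isomorphic to $\mathbb S$. Restriction therefore gives a continuous linear map of $C(K_A)$ onto $C(\mathbb S)$. Composing this open map with the functions of Examples 3.3 and 3.1 shows that (b) and (d) both fail. $\square$
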